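# The Price of Private Randomness for the Maximal Error Exponent of Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Private randomization at the encoders is known to make the maximal and average error capacity regions of a discrete memoryless (DM) multiple-access channel (MAC) equal. We show that it need not make the error exponents equal, and we find the exact loss near certain boundary points. Suppose that distinct input pairs have distinct output distributions, and take a Pareto-optimal pair of positive rates that deterministic encoders cannot achieve under maximal error. Near this pair, stochastic encoders attain a maximal error exponent $E$ at $(R_1,R_2)$ if and only if the average error exponent $E$ is attainable at $(R_1+r_1,R_2+r_2)$ for some $r_1,r_2\ge0$ with $r_1+r_2=E$. The same is true near the two corners of the sum-rate face of the binary adder channel. For $K$ users, under an analogous hypothesis on every pair of users, the condition becomes $r_i+r_j\ge E$ for all $i\ne j$. For some additive-noise channels this gives, on an open set of rates, a closed-form exponent strictly below the sphere-packing exponent.

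## 1 Introduction

A basic question about a multiple-access channel is how fast its error probability can decay, and whether the answer depends on how the error is measured. A $K$-user DM-MAC, $K\ge2$, is a stochastic matrix $W:\mathcal X_1\times\dots\times\mathcal X_K\to\mathcal Z$ on finite alphabets, which acts on blocks by

$$W^n(\mathbf z|\mathbf x_1,\dots,\mathbf x_K)\triangleq\prod_{t=1}^nW\big(z(t)|x_1(t),\dots,x_K(t)\big).\tag{1}$$

Its capacity region $\mathcal C$ for average error [1], [2] is the closed convex hull of the rate vectors $R$ that satisfy

$$R_T\triangleq\sum_{k\in T}R_k\le I(X_T\wedge Z|X_{T^c})\qquad\text{for all }T\subseteq\{1,\dots,K\}\tag{2}$$

for some independent inputs $X_1,\dots,X_K$.

Let $E_{av}$ and $E_m$ be the best exponents of the average and maximal error probability of deterministic codes. Lower bounds on $E_{av}$ were given in [3]–[6], and a sphere-packing upper bound by Haroutunian [7]. Nazari, Pradhan and Anastasopoulos [8] gave a sphere-packing bound on $E_m$ that uses the independence of the users. For two users they also showed [9] that $E_m\ge E_{av}-\min\{R_1,R_2\}$. The two exponents can differ, since Dueck [10] proved that the maximal error capacity region $\mathcal C_m$ can be smaller than $\mathcal C$.

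At the level of capacity, this difference is easily removed. If the encoders may use private random keys, all of $\mathcal C$ is achievable under maximal error, and keys of negligible rate suffice. See Cai [11], and [12] for the underlying idea. The best maximal error exponent $E_{st}$ of such *stochastic* encoders satisfies

$$E_m(R)\le E_{st}(R)\le E_{av}(R).\tag{3}$$

For a single user all three are equal. We ask whether, for a MAC, private randomness makes the second inequality an equality. Keys of negligible rate cannot give a positive exponent outside $\mathcal C_m$, because fixing such keys multiplies the error probability by only $e^{o(n)}$. For unrestricted keys, we know of no earlier upper bound on $E_{st}$ other than those on $E_{av}$.

In this paper we show that the answer is negative, and we identify the loss. Define

$$\hat E(R)\triangleq\max_{r_1,\dots,r_K\ge0}\min\{\kappa(r),\,E_{av}(R+r)\},\qquad\kappa(r)\triangleq\min_{i\ne j}(r_i+r_j).\tag{4}$$

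We prove that $E_{st}\ge\hat E$ for every DM-MAC at positive rates, and we prove a matching converse near certain boundary points of $\mathcal C$. For two users and a matrix $W$ with distinct rows, the converse holds near every Pareto-optimal point of $\mathcal C$ that has positive components and lies outside $\mathcal C_m$. There, each nat of exponent costs exactly one nat of sum rate. For $K$ users and distinct rows, it holds near such a point provided that no two encoders can both be deterministic, even with list decoding. The cost is then at least $K/2$ nats.

The identity does not require $E_{av}$ or $\mathcal C_m$ to be known. It becomes an explicit formula for some additive-noise channels, and a variant covers the binary adder channel near its corner points. We make no claim of tightness far from the boundary or inside $\mathcal C_m$.

The difficulty in the converse is that the receiver need not decode the keys. A key that perturbs a few symbols can have an entropy much larger than the rate it destroys. We show that such local randomness is useless, and that enough of the remaining randomness can be decoded.

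Section 2 fixes the notation. Section 3 states two intermediate theorems, derives the main result from them, and gives examples. The intermediate theorems are proved in the Appendix.

## 2 Preliminaries

Logarithms are natural, $h$ is the binary entropy, and $\|\cdot\|$ is the $\ell_1$ norm. The closed Hamming ball $B(\mathbf x,\delta n)$ in $\mathcal X^n$ satisfies

$$|B(\mathbf x,\delta n)|\le\exp\{n(h(\delta)+\delta\log|\mathcal X|)\},\qquad\delta\le1/2.\tag{5}$$

The *rows* of $W$ are the distributions $W(\cdot|x)$, where $x=(x_1,\dots,x_K)$. Fix $\beta>0$ such that $\sum_z\sqrt{W(z|x)W(z|x')}\le e^{-\beta}$ whenever the two rows differ. If the input blocks $\mathbf x,\mathbf x'$ select different rows in at least $d$ positions, the Bhattacharyya bound gives

$$W^n\big(\{\mathbf z:W^n(\mathbf z|\mathbf x')\ge W^n(\mathbf z|\mathbf x)\}\,\big|\,\mathbf x\big)\le e^{-\beta d}.\tag{6}$$

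An $(n,M_1,\dots,M_K)$ *code* consists of

- a distribution $\varphi_k(\cdot|m_k)$ on $\mathcal X_k^n$ for each user $k$ and each message $1\le m_k\le M_k$;
- disjoint decoding sets $D_m\subseteq\mathcal Z^n$, indexed by $m=(m_1,\dots,m_K)$.

An encoder is *deterministic* if its distributions are point masses. The average and maximal error of the code are the mean and the maximum over $m$ of

$$\lambda(m)\triangleq\sum_{\mathbf x_1,\dots,\mathbf x_K}\Big(\prod_k\varphi_k(\mathbf x_k|m_k)\Big)W^n(D_m^c|\mathbf x_1,\dots,\mathbf x_K).\tag{7}$$

A sequence of codes, with $n\to\infty$ possibly along a subsequence, has *rate* $R$ if $M_k=e^{nR_k+o(n)}$ for all $k$. **Throughout, rate vectors $R$ have positive components.** We use the following notions.

- $E_{st}(R)$ is the supremum of those $E$ for which some sequence of codes of rate $R$ has maximal error at most $e^{-nE+o(n)}$.
- $E_m(R)$ and $E_{av}(R)$ are defined likewise for deterministic codes, with maximal and average error respectively.
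- $\mathcal C_m$ is the set of rates of sequences of deterministic codes whose maximal error tends to zero.

The exponents are nonincreasing, since messages can be discarded. By a diagonal argument they are upper semicontinuous, and $\mathcal C_m$ is closed. The function $E_{av}$ is positive in the interior of the compact set $\mathcal C$ and zero outside $\mathcal C$. Hence the maximum in (4) is attained, and $\hat E$ is upper semicontinuous.

A point $R^\circ\in\mathcal C$ is *Pareto-optimal* if no other point of $\mathcal C$ dominates it componentwise. In that case $\hat E(R^\circ)=0$, so

$$\hat E(R)\to0\qquad\text{as }R\to R^\circ.\tag{8}$$

Write $R_\Sigma=\sum_kR_k$, and let $C_\Sigma$ be the maximum of $I(X_1\cdots X_K\wedge Z)$ over product distributions. When the maximizer $P=P_1\times\dots\times P_K$ is unique, define under $P$

$$d_T(x)\triangleq D\big(W(\cdot|x)\,\|\,P_{Z|X_{T^c}}(\cdot|x_{T^c})\big),\qquad I_T\triangleq\mathbb E_P\,d_T(X)=I(X_T\wedge Z|X_{T^c}).\tag{9}$$

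Two elementary facts will be used more than once.

**(F1)** Suppose that $P$ is unique. For each $\eta>0$ there is $c>0$ such that any product distributions $P^{(1)},\dots,P^{(n)}$ whose mutual informations average at least $C_\Sigma-3c$ satisfy $\frac1n\sum_t\|P^{(t)}-P\|\le\eta$. This follows from compactness and Markov's inequality.

**(F2)** Let a nonnegative function on a product of $K$ finite sets have mean $\epsilon$. One can delete at most half of each set so that, with any one coordinate fixed, the mean is at most $2^K\epsilon$. Indeed, it suffices to delete the elements whose original conditional mean exceeds $2\epsilon$.

## 3 Main result

The converse rests on two intermediate results, whose proofs are deferred to the Appendix. The first concerns the rates at which randomization cannot be avoided. It uses list codes under maximal error, which were studied for deterministic MACs in [13].

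**Definition 1.** *A list code is a code whose decoding sets may overlap. Its list size is the largest number of decoding sets that share a point. For $i\ne j$, let $\mathcal L_{ij}$ be the set of rates of sequences of list codes with list size $e^{o(n)}$ and maximal error tending to zero, in which encoders $i$ and $j$ are deterministic.*

Each $\mathcal L_{ij}$ is closed and contains $\mathcal C_m$.

**Theorem 1.** *(a) If $K=2$ and the rows of $W$ are distinct, then $\mathcal L_{12}=\mathcal C_m$.*

*(b) Let the rows of $W$ be linearly independent, and let $P$ be unique. Suppose that $R_\Sigma=C_\Sigma$ and $R_T=I_T$ for some nonempty $T$. If there are functions $a$ on $\mathcal X_i$ and $b$ on $\mathcal X_j$, both of mean zero under $P$, with*

$$\mathbb E_P[a(X_i)b(X_j)d_T(X)]\ne0,\tag{10}$$

*then $R\notin\mathcal L_{ij}$.*

The second result says that randomness spread over distant words can be turned into message rate. It needs one of two conditions on the channel and a point $R^\circ$.

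**(A)** The rows of $W$ are distinct.

**(B)** $K=2$, $P$ is unique, and $R^\circ_\Sigma=C_\Sigma$. For any letters $x_1\ne x_1'$ there is $x_2$ with $P_2(x_2)>0$ such that $W(\cdot|x_1,x_2)\ne W(\cdot|x_1',x_2')$ for every $x_2'$. The same holds with the users interchanged.

**Theorem 2.** *Assume (A) or (B), and let $\delta>0$. There are $E_\delta>0$ and a neighborhood of $R^\circ$ such that the following holds for all $R$ in this neighborhood, $0<E\le E_\delta$ and $r\in[0,E]^K$. Suppose that a sequence of codes of rate $R$ has average error at most $e^{-nE+o(n)}$, and that each $\varphi_k(\cdot|m_k)$ is uniform on $L_k=e^{nr_k+o(n)}$ words at mutual distances greater than $\delta n$. Then $E_{av}(R+r)\ge E$.*

**Theorem 3.** *(Price of Private Randomness). For every DM-MAC and every $R$, we have $E_{st}(R)\ge\hat E(R)$.*

*Let $R^\circ$ be a Pareto-optimal point of $\mathcal C$ that lies in none of the sets $\mathcal L_{ij}$, and assume (A) or (B). Then, for all $R$ in a neighborhood of $R^\circ$,*

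$$E_{st}(R)=\max_{r_1,\dots,r_K\ge0}\min\Big\{\min_{i\ne j}(r_i+r_j),\ E_{av}(R+r)\Big\}.\tag{11}$$

*Moreover, $E_{st}(R)<E_{av}(R)$ at some points $R$ arbitrarily close to $R^\circ$.*

*For two users and distinct rows, these conclusions hold at every Pareto-optimal $R^\circ\notin\mathcal C_m$.*

*Proof.* The last assertion follows from the others and Theorem 1(a).

*Achievability.* We group the words of an average error code into bins, and let each encoder send a random word from the bin of its message. Block averages of the error matrix were used at the level of capacity in [14].

Fix $r$, and put $E=\min\{\kappa(r),E_{av}(R+r)\}$. Take deterministic codes of rate $R+r$ with average error $\epsilon\le e^{-nE+o(n)}$, and apply (F2) to their error function $\lambda$. Let $N_k$ be the number of remaining messages of user $k$, and set

$$M_k=\lfloor n^{-2}e^{-nr_k}N_k\rfloor,\qquad L_k=N_k/M_k\ge n^2e^{nr_k}.$$

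Place each remaining message of user $k$, independently and uniformly, in one of $M_k$ bins. By the Chernoff bound, a given bin has fewer than $L_k/2$ members with probability at most $e^{-n^2/8}$.

Fix one bin for each user, and let $F$ be the sum of $\lambda$ over the product of these bins. Apply Lemma 1 of the Appendix with $w=\lambda$, $p_k=1/M_k$ and $q=n^2$. In its notation,

$$\frac{\mu_S}{L_1\cdots L_K}\le\begin{cases}2^K\epsilon,&|S|\le1,\\[2pt] \prod_{k\in S}L_k^{-1}\le e^{-n\kappa(r)},&|S|\ge2,\end{cases}\tag{12}$$

by (F2) in the first case and by $\lambda\le1$ in the second. So $F\le e^{-nE+o(n)}L_1\cdots L_K$, except with probability $e^{-n^2}$.

There are only $e^{O(n)}$ choices of bins. Hence some assignment satisfies this bound for all of them and has at least $L_k/2$ members in every bin of user $k$. Use the bins as messages, send a uniformly chosen member of the bin, and decode to the bins of the old decoder's output. The new codes have rate $R$, and each error probability is at most $2^KF/(L_1\cdots L_K)\le e^{-nE+o(n)}$.

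*Converse.* Fix $0<\delta<1/4$. Let $R$ lie in the neighborhood given by Theorem 2, and so close to $R^\circ$ that $\hat E(R)<E_\delta$, which is possible by (8). Suppose that $E_{st}(R)>\hat E(R)$. Choose $E$ with

$$\hat E(R)<E<\min\{E_{st}(R),E_\delta\},\tag{13}$$

and take codes of rate $R$ with maximal error at most $e^{-nE+o(n)}$.

We measure the randomness of an encoder by the largest mass it gives to a ball:

$$\pi_k(m_k)\triangleq\max_{\mathbf c\in\mathcal X_k^n}\varphi_k\big(B(\mathbf c,\delta n)\,|\,m_k\big)\in[\,|\mathcal X_k|^{-n},1].$$

Let $\mathbf c_k(m_k)$ attain the maximum. The integer $\lfloor-\log\pi_k(m_k)\rfloor$ takes $O(n)$ values. Keep only the messages of user $k$ with its most frequent value, denoted $ns_{k,n}$. The rate is unchanged, the maximal error does not increase, and

$$e^{-ns_{k,n}-1}<\pi_k(m_k)\le e^{-ns_{k,n}}\qquad\text{for all }m_k.\tag{14}$$

Pass to a subsequence on which $s_{k,n}\to s_k$ for every $k$.

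We claim that $\kappa(s)<E$. Suppose otherwise, and put $r_k=\min\{s_k,E\}$, so that $\kappa(r)\ge E$. For each message $m_k$, draw

$$L_k=\big\lceil\tfrac12e^{n\min\{s_{k,n},E\}}\big\rceil$$

words in succession. Each is drawn from $\varphi_k(\cdot|m_k)$, conditioned on being at distance greater than $\delta n$ from the words already drawn for this message. Different users draw independently.

By (14), the excluded set has mass at most $(L_k-1)e^{-ns_{k,n}}<1/2$. So the distribution of every drawn word is pointwise at most $2\varphi_k(\cdot|m_k)$. Replace $\varphi_k(\cdot|m_k)$ by the uniform distribution on the drawn words. The expected error for $m$ is then at most $2^K\lambda(m)$, and some realization has average error at most $e^{-nE+o(n)}$. Theorem 2 gives $E_{av}(R+r)\ge E$. Thus $\hat E(R)\ge E$, contrary to (13), and the claim follows.

We therefore have $s_i+s_j<E$ for some $i\ne j$. Condition encoders $i$ and $j$ on sending words within distance $\delta n$ of $\mathbf c_i(m_i)$ and $\mathbf c_j(m_j)$, respectively. By (14), the conditional error for every $m$ is at most

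$$\exp\{-n(E-s_i-s_j)+o(n)\}\to0.\tag{15}$$

Now let these two encoders send the centers themselves. This changes the channel input in at most $2\delta n$ positions, and the old and new outputs can be coupled to agree in all other positions. Replace each $D_m$ by its Hamming neighborhood of radius $2\delta n$, as in the blowing-up method [15]. We obtain list codes of rate $R$ with deterministic encoders $i,j$ and maximal error bounded by (15). The sets $D_m$ were disjoint, so by (5) the list size is at most

$$\exp\{n(h(2\delta)+2\delta\log|\mathcal Z|)\}.$$

If (11) failed arbitrarily close to $R^\circ$, we could carry out this construction with $\delta\to0$ and $R\to R^\circ$. Some pair $i,j$ would occur infinitely often, and a diagonal sequence of codes would give $R^\circ\in\mathcal L_{ij}$. This contradiction proves (11).

*Strict inequality.* For small $\eta>0$, the point $R'=(1-\eta)R^\circ$ is interior to $\mathcal C$, so $E=\min\{1,E_{av}(R')\}>0$. In the compact set $\{R\ge R':E_{av}(R)\ge E\}\subseteq\mathcal C$, choose $R$ with the largest sum. No $r\ne0$ has $E_{av}(R+r)\ge E$, and hence $\hat E(R)<E\le E_{av}(R)$. Pareto-optimality forces $R\to R^\circ$ as $\eta\to0$, so (11) applies. □

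We next evaluate (11) for a class of channels. Let $G$ be a finite abelian group, let $f:\mathcal X_1\times\dots\times\mathcal X_K\to G$ be a bijection, and let

$$Z=f(X_1,\dots,X_K)+N,\tag{16}$$

where the noise $N$ is independent of the inputs and its distribution $\nu$ has a nowhere vanishing Fourier transform. The rows are then linearly independent. The uniform distribution is the unique maximizer $P$, since no other input makes $Z$ uniform, and $C_\Sigma=\log|G|-H(\nu)$.

Call $R^\circ$ *regular* if $R^\circ_\Sigma=C_\Sigma$ and $R^\circ_T<I_T$ for all nonempty proper $T$. Put

$$E_0(\rho)\triangleq\rho\log|G|-(1+\rho)\log\sum_{g\in G}\nu(g)^{1/(1+\rho)},\qquad\Delta(R)\triangleq C_\Sigma-R_\Sigma.$$

**Corollary 1.** *For the channel (16), let $R^\circ$ be regular and lie in none of the sets $\mathcal L_{ij}$.*

*(a) If $\nu$ is not uniform on its support, then for all $R$ near $R^\circ$,*

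$$E_{av}(R)=\max_{\rho\ge0}\,[E_0(\rho)-\rho R_\Sigma],\qquad E_{st}(R)=\max_{\rho\ge0}\frac{E_0(\rho)-\rho R_\Sigma}{1+K\rho/2}.\tag{17}$$

*In particular, $0=E_m(R)<E_{st}(R)<E_{av}(R)$ whenever such an $R$ has $\Delta(R)>0$.*

*(b) If $\nu$ is uniform on its support, then*

$$\liminf_{R\to R^\circ,\ \Delta(R)>0}\frac{E_{st}(R)}{E_{av}(R)}\le\frac2{K+2}.\tag{18}$$

*Proof.* A regular point is Pareto-optimal, so $E_{st}=\hat E$ near $R^\circ$. Also $E_m=0$ there, since $R^\circ$ is outside the closed set $\mathcal C_m$. Averaging over pairs gives $r_\Sigma\ge K\kappa(r)/2$, with equality when all $r_k$ are equal. Only those $r$ with $r_\Sigma\le\Delta(R)$ can contribute to (4), and for these $R+r$ is also near $R^\circ$.

The random coding bound [3], [4], whose proof is the same for $K$ users, states that

$$E_{av}(R)\ge\min_{T\ne\varnothing}\ \max_{0\le\rho\le1}[E_T(\rho)-\rho R_T],$$

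where

$$E_T(\rho)=-\log\sum_{x_{T^c},z}P(x_{T^c})\Big(\sum_{x_T}P(x_T)W(z|x)^{1/(1+\rho)}\Big)^{1+\rho}.$$

Since $E_T(0)=0$ and $E_T'(0)=I_T$, the terms with proper $T$ stay bounded away from zero near $R^\circ$. The remaining term has $E_T=E_0$ and tends to zero. Thus, near $R^\circ$,

$$E_{av}(R)\ge\max_{0\le\rho\le1}[E_0(\rho)-\rho R_\Sigma].\tag{19}$$

(a) Here $E_0$ is concave with $E_0''(0)<0$, so the restriction $\rho\le1$ is inactive near capacity. A MAC code is also a single-user code of rate $R_\Sigma$. The sphere-packing bound [16] therefore gives $E_{av}(R)\le\max_{\rho\ge0}[E_0(\rho)-\rho R_\Sigma]$, which proves the first formula. It follows that $\hat E(R)$ is the largest $E$ satisfying $E\le E_0(\rho)-\rho(R_\Sigma+KE/2)$ for some $\rho\ge0$. This is the second formula.

(b) Here $E_0(\rho)=\rho C_\Sigma$, so (19) gives $E_{av}\ge\Delta$. Let $c\in[1,\infty]$ be the upper limit of $E_{av}/\Delta$ as $R\to R^\circ$ with $\Delta>0$. Since $\hat E\le2\Delta/K$, the assertion is clear if $c=\infty$.

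Otherwise take $c'>c$. Near $R^\circ$ we have $E_{av}\le c'\Delta$ where $\Delta>0$, and by monotonicity also where $\Delta=0$. Then (4) gives $\hat E\le c'(\Delta-K\hat E/2)$, that is, $\hat E\le c'\Delta/(1+Kc'/2)$. Follow a sequence on which $E_{av}/\Delta\to c$, and then let $c'\downarrow c$. The lower limit in (18) is at most $1/(1+Kc/2)\le2/(K+2)$. □

In case (a), both exponents have order $\Delta^2$ and their difference has order $\Delta^3$. In case (b), a constant fraction of the exponent is lost along some sequence of rates. Both cases occur.

**Example 1.** Take binary inputs, $G=\mathbb Z_4$, $\nu=(\frac12,\frac14,\frac14,0)$, and

$$f(0,0)=0,\quad f(1,0)=1,\quad f(1,1)=2,\quad f(0,1)=3.$$

The Fourier coefficients of $\nu$ are $1$, $\frac12$ and $\frac14(1\pm\sqrt{-1})$. Direct calculation gives

$$d_{\{1\}}(x_1,x_2)=\begin{cases}\frac14\log\frac83,&x_1=x_2,\\[2pt]\frac14\log\frac{32}9,&x_1\ne x_2.\end{cases}$$

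Theorem 1(b), with $a(x)=b(x)=(-1)^x$, shows that the corner $(I_{\{1\}},C_\Sigma-I_{\{1\}})$ is outside $\mathcal L_{12}$. Each output is compatible with exactly three input pairs, so

$$I_{\{1\}}+I_{\{2\}}-C_\Sigma=I(X_1\wedge X_2|Z)>0.$$

The regular points thus form a nonempty open segment ending at this corner. Since $\mathcal L_{12}$ is closed, (17) holds near every regular point sufficiently close to the corner.

For $K$ users, give each pair $i<j$ its own independent copy of this channel, with $i$ as first user. The product is again of the form (16). Let $R^*$ be the rate vector obtained by running every copy at the above corner. For $i<j$ and $T=\{1,\dots,i\}$ we have $R^*_T=I_T$. The function $d_T$ is a sum over the copies, so (10) holds when $a,b$ are the signs of the two bits entering copy $\{i,j\}$. Hence $R^*$ lies in no $\mathcal L_{ij}$. Running every copy at a nearby regular point gives a regular point of the product, near which (17) holds.

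**Example 2.** Take inputs in $\{0,1,2\}$, $G=\mathbb Z_9$, $\nu$ uniform on $\{0,1\}$, and $f(x_1,x_2)=3x_2+((x_1-x_2)\bmod3)$. The Fourier transform of $\nu$ has no zero because 9 is odd. Here

$$d_{\{1\}}(x_1,x_2)=\log\tfrac32+\tfrac{\log2}2\,\mathbf 1\{x_1-x_2\not\equiv1\pmod 3\}.$$

This function is not constant, but its row and column means are. Therefore (10) holds for some $a,b$. The output 3 arises exactly from the inputs $(2,0)$ and $(1,1)$, so $I(X_1\wedge X_2|Z)>0$. As in Example 1, Corollary 1 applies at the regular points near a corner. By (18), there are rates approaching each such point along which at least half of the exponent is asymptotically lost.

**Example 3.** The binary adder channel $Z=X_1+X_2\in\{0,1,2\}$ has two equal rows. Its unique maximizer $P$ is uniform, and (B) holds at $R^\circ=(\log2,\frac12\log2)$ with the choice $x_2=x_1$. We check that $R^\circ\notin\mathcal L_{12}$ by carrying lists through the argument of [17, Section 3].

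Suppose that list codes as in Definition 1 exist at rate $R^\circ$, with list size $\Lambda=e^{o(n)}$. The channel is noiseless, so their error is eventually zero, and each output comes from at most $\Lambda$ message pairs. In particular, the sets $A_1,A_2$ of codewords have sizes $2^{n-o(n)}$ and $2^{n/2+o(n)}$.

Let $\mathbf X_1$ be uniform on $\{0,1\}^n$, and obtain $\mathbf X_2$ by flipping each bit independently with probability $2/3$. A pair of words then has probability $(2/3)^nQ^n(\mathbf x_1+\mathbf x_2)$, where $Q=(\frac14,\frac12,\frac14)$. Hence $\Pr(A_1\times A_2)\le\Lambda(2/3)^n$.

By [18, Theorem 3.4], two subsets of the cube with densities $e^{-n\alpha_1}$ and $e^{-n\alpha_2}$ have, at bitwise correlation $\pm\tau$, joint probability at least

$$\exp\Big\{-n\,\frac{\alpha_1+\alpha_2+2\tau\sqrt{\alpha_1\alpha_2}}{1-\tau^2}\Big\}.$$

With $\tau=1/3$ this is $2^{-9n/16-o(n)}$, a contradiction because $2^{9/16}<3/2$. Thus Theorem 3 applies at $R^\circ$ and, by symmetry, at the other corner.

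**Remark.** The hypotheses of Theorem 3 under (A) hold on a nonempty open set of channels. Indeed, suppose that they hold for $W$ at $R^\circ$, and let $W'\to W$. The rows of $W'$ are eventually distinct, and by continuity its capacity region has Pareto-optimal points $R'\to R^\circ$. The outputs of the two channels can be coupled to differ, with high probability, in a vanishing fraction of positions. If $R'\in\mathcal L_{ij}(W')$ infinitely often, enlarging the decoding sets as in the converse would give $R^\circ\in\mathcal L_{ij}(W)$.

## 4 Appendix

We begin with a tail bound for random product sets. Its proof is the moment method of Janson, Oleszkiewicz and Ruciński [19].

**Lemma 1.** *Let $K\ge1$, and let $w\ge0$ be a function on a product $\mathcal A_1\times\dots\times\mathcal A_K$ of finite sets. Retain each element of $\mathcal A_k$ with probability $p_k$, all independently. Let $F$ be the sum of $w$ over the tuples whose entries are all retained. For $S\subseteq\{1,\dots,K\}$, put*

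$$\mu_S\triangleq\Big(\prod_{k\notin S}p_k\Big)\max_{u_S}\sum_{u_{S^c}}w(u),\qquad\mu\triangleq\max_S\mu_S.$$

*Then $\Pr(F>3q^K\mu)\le e^{-q}$ for every integer $q\ge1$.*

*Proof.* Expand $\mathbb EF^{l+1}$ as a sum over tuples $u^1,\dots,u^l,u$, and fix the first $l$ of them. Let $S$ be the set of $k$ for which $u_k\in\{u_k^1,\dots,u_k^l\}$. The last tuple contributes the factor $w(u)\prod_{k\notin S}p_k$. For a given $S$ there are at most $l^{|S|}$ choices of $u_S$. Hence

$$\mathbb EF^{l+1}\le\mathbb EF^l\sum_Sl^{|S|}\mu_S\le(l+1)^K\mu\,\mathbb EF^l.$$

Thus $\mathbb EF^q\le(q^K\mu)^q$, and Markov's inequality finishes the proof. □

**Proof of Theorem 1(a).** Only $\mathcal L_{12}\subseteq\mathcal C_m$ needs proof. Take deterministic list codes of rate $R$ with list size $\Lambda=e^{o(n)}$ and maximal error $\epsilon\to0$, and fix a small $\delta>0$.

If $N$ messages of one user share a word, then fixing the other user's message shows that $N(1-\epsilon)\le\Lambda$. So eventually each word serves at most $2\Lambda$ messages. By greedy selection and (5), user $k$ can keep

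$$N_k\ge M_k(2\Lambda)^{-1}\exp\{-n(h(\delta)+\delta\log|\mathcal X_k|)\}$$

messages whose words are at mutual distances greater than $\delta n$.

Write $\mathbf x_m$ for the input block of the message pair $m$. For pairs $m'\ne m$ in this subcode, define

$$w_m(m')\triangleq W^n\big(\{\mathbf z\in D_{m'}:W^n(\mathbf z|\mathbf x_{m'})\ge W^n(\mathbf z|\mathbf x_m)\}\,\big|\,\mathbf x_m\big).$$

The rows are distinct, so (6) and the bound on the list size give

$$w_m(m')\le e^{-n\beta\delta},\qquad\sum_{m'\ne m}w_m(m')\le\Lambda.\tag{20}$$

Now retain each message independently with probability $p=e^{-n\delta}$. Decode $\mathbf z$ to a most likely retained pair among those whose decoding sets contain $\mathbf z$. If $m$ is retained, its error is at most $\epsilon$ plus the sum of $w_m(m')$ over the retained $m'\ne m$.

Split this sum into three parts, according to whether $m'$ differs from $m$ in the first entry only, the second only, or both. Conditionally on $m$ being retained, each part has the form in Lemma 1, with one or two factors. By (20), each has $\mu\le\max\{p\Lambda,e^{-n\beta\delta}\}$.

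Take $q=n^2$ and a union bound over the $e^{O(n)}$ pairs $m$. With probability tending to one, the maximal error is at most

$$\epsilon+9n^4\max\{p\Lambda,e^{-n\beta\delta}\}\to0,$$

and user $k$ retains at least $pN_k/2$ messages. The loss in rate vanishes as $\delta\to0$. Since $\mathcal C_m$ is closed, $R\in\mathcal C_m$. □

**Proof of Theorem 1(b).** A code with small maximal error must also work when the messages are dependent. We construct a dependence of strength $\theta$ that costs $O(\theta^2)$ in entropy and lowers a mutual information by a multiple of $\theta$. Atypical codeword pairs were used for the adder channel in [20], [17]. The comparison of $\theta$ with $\theta^2$ appears, in the opposite direction, in [21]. The chain-rule argument in Step 1 is related to Ahlswede's wringing technique [22], on which [8] is based.

Suppose that $R\in\mathcal L_{ij}$, and take list codes as in Definition 1. Let the messages $J=(J_1,\dots,J_K)$ have any joint distribution. Fano's inequality for lists gives $H(J|\mathbf Z)=o(n)$. Given $J_{T^c}$, the inputs $\mathbf X_{T^c}$ are independent of $J_T$. Therefore

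$$\begin{aligned}H(J_T|J_{T^c})&\le I(J_T\wedge\mathbf Z|J_{T^c},\mathbf X_{T^c})+o(n)\\&\le\sum_tI\big(X_T(t)\wedge Z(t)|X_{T^c}(t)\big)+o(n).\end{aligned}\tag{21}$$

In Steps 1 and 2 the messages are independent and uniform.

*Step 1: the output letters are nearly independent.* Fano's inequality also gives

$$nC_\Sigma-o(n)\le I(\mathbf X\wedge\mathbf Z)=\sum_tI(X(t)\wedge Z(t))-\Big[\sum_tH(Z(t))-H(\mathbf Z)\Big].$$

Each $X(t)$ has a product distribution, so each term of the first sum is at most $C_\Sigma$. The bracket is therefore $o(n)$, and (F1) gives

$$\sum_t\|P_{X(t)}-P\|=o(n).\tag{22}$$

For a uniformly random permutation $\sigma$ of the positions, let

$$\iota_l=\mathbb E_\sigma\, I\big(Z(\sigma_{l+1})\wedge Z(\sigma_1),\dots,Z(\sigma_l)\big),\qquad0\le l<n.$$

These numbers are nondecreasing, and their sum is the bracket above. So $\iota_s=o(1)$ for $s=\lfloor n/2\rfloor$. For a uniformly random set $S$ of $s$ positions, the sum in (23) below has mean $s\iota_{s-1}+(n-s)\iota_s$. We may thus fix $S$, with $|S|=s$, such that

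$$\sum_{t=1}^nI\big(Z(t)\wedge Z(S\setminus\{t\})\big)=o(n).\tag{23}$$

*Step 2: weak observations of the two codewords.* By linear independence of the rows, there are functions $\alpha,\alpha'$ on $\mathcal Z$ such that, for all $x$,

$$\sum_zW(z|x)\alpha(z)=a(x_i),\qquad\sum_zW(z|x)\alpha'(z)=b(x_j).$$

After scaling, and changing a sign if necessary, assume that $|\alpha|,|\alpha'|\le1/2$ and that

$$\gamma\triangleq-\mathbb E_P[a(X_i)b(X_j)d_T(X)]>0.$$

Then also $|a|,|b|\le1/2$.

Let $U=(U(t))_{t\in S}$ consist of $\pm1$ variables which, given $J_i$, are independent with means $a(X_i(t))$. Put $U(t)=0$ for $t\notin S$. The same joint distribution of $(J_i,U)$ results if each $U(t)$, $t\in S$, is generated from $Z(t)$ with mean $\alpha(Z(t))$. We use this realization for the present step.

By data processing, (23) remains true with $U(S\setminus\{t\})$ in place of $Z(S\setminus\{t\})$. Given $U(S\setminus\{t\})$, the distribution of $Z(t)$ is the image of that of $X(t)$ under the injective linear map $W$. Pinsker's inequality, the Cauchy–Schwarz inequality and (22) now give

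$$\sum_t\mathbb E\|\zeta_t-P_i\|=o(n),\qquad\zeta_t\triangleq P_{X_i(t)|U(S\setminus\{t\})}.\tag{24}$$

By Bayes' rule,

$$P_{X_i(t)|U}(x)=\frac{\zeta_t(x)(1+U(t)a(x))}{1+U(t)\sum_{x'}\zeta_t(x')a(x')}.$$

The denominator is at least $1/2$, so this expression is Lipschitz in $\zeta_t$. Since $a$ has mean zero under $P_i$, we obtain

$$\sum_t\mathbb E\big\|P_{X_i(t)|U}-P_i\cdot(1+U(t)a)\big\|=o(n).\tag{25}$$

For $t\in S$, let $g_t$ be the conditional mean of $U(t)$ given the earlier entries of $U$. It is a conditional expectation of $\sum_x\zeta_t(x)a(x)$. Hence, by (24),

$$|g_t|\le1/2,\qquad\sum_{t\in S}\mathbb E|g_t|=o(n).\tag{26}$$

Define $U'$ and $g_t'$ in the same way from user $j$ and the function $b$. They satisfy the analogues of (25) and (26).

*Step 3: dependent messages.* Fix $0<\theta\le1/4$. Generate $U$ and $U'$ jointly, in increasing order of $t\in S$, by the rule

$$\Pr\big(U(t)=u,\,U'(t)=u'\,\big|\,\text{past}\big)=\tfrac14\big[(1+ug_t)(1+u'g_t')+\theta uu'\big].\tag{27}$$

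These numbers are nonnegative by (26). Each of $U$ and $U'$ keeps its previous distribution, since $g_t$ depends only on the past of $U$, and $g_t'$ only on that of $U'$.

The divergence of (27) from the product of its marginals is at most the corresponding $\chi^2$-divergence, which is

$$\frac{\theta^2}{(1-g_t^2)(1-(g_t')^2)}\le2\theta^2.$$

The chain rule gives $I(U\wedge U')\le\theta^2n$.

Given $(U,U')$, draw $J_i$ and $J_j$ independently from the conditional distributions $P_{J_i|U}$ and $P_{J_j|U'}$ of Step 2. Draw the other messages independently and uniformly. Every message is still uniform, and $I(J_i\wedge J_j)\le\theta^2n$. Consequently,

$$H(J_T|J_{T^c})\ge H(J)-\sum_{k\notin T}\log M_k\ge n(R_T-\theta^2)-o(n).\tag{28}$$

The pair $(X_i(t),X_j(t))$ now has distribution $\mathbb E[P_{X_i(t)|U}\times P_{X_j(t)|U'}]$. The other users are independent of this pair, and their distributions are unchanged. Estimates (25) and (26) remain valid, because they involve only the marginal distribution of $U$, and the same applies to $U'$. For $t\in S$,

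$$\mathbb EU(t)=\mathbb Eg_t,\qquad\mathbb EU'(t)=\mathbb Eg_t',\qquad\mathbb E[U(t)U'(t)]=\theta+\mathbb E[g_tg_t'].$$

Combine these facts with (22). Up to $\ell_1$ errors whose sum over $t$ is $o(n)$, the distribution of $X(t)$ is $P$ for $t\notin S$, and for $t\in S$ it is

$$P^\theta(x)\triangleq P(x)\big(1+\theta a(x_i)b(x_j)\big).$$

Replacing the true conditional output distribution by $P_{Z|X_{T^c}}$ can only increase the average divergence, so

$$I_{P^\theta}(X_T\wedge Z|X_{T^c})\le\mathbb E_{P^\theta}\,d_T(X)=I_T-\theta\gamma.$$

Conditional mutual information is uniformly continuous in the input distribution. Hence (21) and (28) yield

$$R_T-\theta^2\le I_T-\theta\gamma/2.$$

For $\theta<\gamma/2$ this contradicts $R_T=I_T$. □

**Proof of Theorem 2.** Number the words of message $m_k$ by $1\le l_k\le L_k$, and regard the *indices* $(m_k,l_k)$ as the messages of a deterministic code of rate $R+r$. Decode in two stages. First find $m$ with $\mathbf z\in D_m$. Then choose $l=(l_1,\dots,l_K)$ by maximum likelihood among the words belonging to $m$.

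The first stage has average error $\epsilon\le e^{-nE+o(n)}$. It suffices to prove the same bound for the second stage when it is supplied with the correct $m$.

Under (A), two different values of $l$ select different rows in more than $\delta n$ positions. By (6), the error is at most

$$L_1\cdots L_K\,e^{-n\beta\delta}\le e^{n(KE-\beta\delta)+o(n)}.$$

So $E_\delta=\beta\delta/(K+1)$ suffices.

Under (B), first apply (F2) to the first-stage error as a function of the two indices, and discard the deleted indices. With either index fixed and the other uniform, the first-stage error is now at most $4\epsilon$. Let $p$ be the least positive value taken by $P_1$ or $P_2$. Take $c$ from (F1) with $\eta=p\delta/2$, and choose the neighborhood so that $R_\Sigma>C_\Sigma-c$.

Consider any set $A$ of more than $\delta n$ positions, and any letters $y(t)$, $t\in A$, with $P_2(y(t))>0$. Call an index of user 2 *exceptional* if its word agrees with $y$ in fewer than $p\delta n/2$ positions of $A$. We claim that, for large $n$ and uniformly in $A$ and $y$, the fraction of exceptional indices is at most $e^{-cn}$.

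Suppose not. Let user 2 choose uniformly among the exceptional indices, and let user 1 choose independently and uniformly among all its indices. The pair $(m_1,m_2)$ is decoded with error at most $4\epsilon$. Its entropy is at least $n(R_\Sigma-c)-o(n)$, because each $m_k$ accounts for at most $L_k$ indices. By Fano's inequality, the mutual informations at the $n$ positions average at least $C_\Sigma-3c$. By (F1), the expected number of agreements with $y$ is then at least

$$p|A|-p\delta n/2>p\delta n/2.$$

This contradicts the definition of an exceptional index and proves the claim.

Now fix a transmitted index $(m_1,l_1)$ and a competitor $(m_1,l_1')$. Let $A$ be the set of positions where their words differ. For $t\in A$, let $y(t)$ be the letter that (B) provides for the transmitted letter and the competing letter. Unless the index sent by user 2 is exceptional, the transmitted pair and every pair containing the competitor select different rows in at least $p\delta n/2$ positions.

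Take a union bound over $l_1'$, and repeat the argument with the users interchanged. By (6), the average error of the second stage is at most

$$(L_1+L_2)e^{-cn}+L_1L_2\,e^{-n\beta p\delta/2}.$$

This is at most $e^{-nE+o(n)}$ when $E\le E_\delta=\min\{c/2,\ \beta p\delta/6\}$. □
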